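# A Hard Phase in Learning the Structure of Networked Dynamical Systems under Latent Nodes and Structured Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the graph of a partially observed linear networked dynamical system (NDS) under colored noise can be determined by the data and yet be out of reach of every efficient algorithm. We show that it can. We construct systems on $N$ nodes, with symmetric nonnegative couplings and degree at most seven, whose observed graph is recoverable from $O(N)$ samples. No other symmetric nonnegative network with at most $N$ nodes explains the observations, whatever its noise covariance. Nevertheless, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm recovers the graph, even approximately, and even when given the noise covariance and the exact lag covariances. The noise at each node is weakly correlated with the noise at no more than one other node. We also bound, from above and below, the noise heterogeneity at which hard instances first appear. The two bounds agree to leading order for weak couplings.

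## Introduction

In a Networked Dynamical System (NDS), each node updates its state from the states of its neighbors. Structure identification seeks to recover these links from time series. Two obstacles are common in practice: some nodes are latent, and the noise is correlated across nodes.

For linear systems with symmetric couplings, either obstacle alone is harmless. If every node is observed, the Granger estimator recovers the network under any nonsingular noise covariance. If the noise is white, the difference between the lag-one and lag-three covariances recovers the observed subgraph, however many nodes are latent (Chen, Wang, and Shen 2022).

Santos et al. (2024a,b) treat both obstacles at once. They prove that the same difference of covariances still separates connected from disconnected pairs when the noise correlations are nearly equal across pairs. They motivate their study by the three regimes of high-dimensional inference (Barbier et al. 2019): a problem may be *easy*, *impossible*, or *hard*, the last meaning that the data determine the answer but no efficient method is known to find it. Their theorem gives a condition for the easy regime. This leaves a question: *does this problem have a hard regime at all?*

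There are reasons to expect that it does not. The data are Gaussian, so covariances carry all the information. The couplings are nonnegative, which makes Gaussian graphical models easier to learn (Kelner et al. 2020).

We show that the hard regime exists. There are three steps: $i)$ a simple colored noise makes certain symmetries of a network invisible (Theorem 1); $ii)$ for networks built from Boolean formulas, the only networks that fit the data, even approximately, are those given by satisfying assignments (Theorem 2); $iii)$ formulas with one solution therefore give systems that are identifiable from few samples but intractable (Theorem 3). For weak couplings, the hard systems violate the sufficient condition of Santos et al. only by a factor close to two, and no hard family exists below that factor (Corollary 1).

## Related Work

Efficient recovery under partial observability has been studied through Granger and related estimators (Matta, Santos, and Sayed 2020), sparse plus low-rank decompositions (Jalali and Sanghavi 2012), and pairwise features (Machado et al. 2023). Spatially correlated noise is treated by Veedu and Salapaka (2023) and Santos et al. (2024a,b). These works give conditions under which particular algorithms succeed.

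Hayden, Yuan, and Gonçalves (2017) characterize networks with equal output spectra, and Gill and Li (2026) characterize networks with equal or nearly equal output trajectories. Like the former, we use the classical fact that a minimal realization is unique up to a change of coordinates (Ho and Kalman 1966). The first step of the proof of Theorem 2 is a quantitative form of that argument. What is new is that finding the coordinates in which the system is a symmetric nonnegative network can be intractable, even when that network is unique.

Hardness is known for other models, including discrete Bayesian networks (Chickering, Heckerman, and Meek 2004) and Markov random fields with hidden nodes (Bogdanov, Mossel, and Vadhan 2008). The closest result is that of Dörfler et al. (2024) on static linear structural causal models. Given the directed graph and the zero pattern of the noise covariance, they show that it is $\forall\mathbb R$-hard to decide whether an exact covariance matrix determines the parameters. Their reduction writes its constraints into those prescribed patterns. Here, competing models have no prescribed graph or noise pattern, and uniqueness survives errors of constant size. This stability is what yields a gap between statistical and computational feasibility. We know of no earlier computational lower bound for the symmetric NDS model.

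Our encoding adapts the parity gadget of Cai, Fürer, and Immerman (1992) to one-in-three satisfiability (Schaefer 1978). The hardness of finding constrained automorphisms of order two goes back to Lubiw (1981).

## Problem Formulation

We consider the stationary solution of

$$\mathbf y(n+1)=A\,\mathbf y(n)+\mathbf x(n+1),\tag{1}$$

where $\mathbf y(n)\in\mathbb R^N$ and the $\mathbf x(n)$ are i.i.d. $\mathcal N(0,\Sigma_x)$. Only the nodes in a set $S$ are observed. The *observed graph* joins distinct $i,j\in S$ when $A_{ij}>0$. Matrix inequalities are entrywise, $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_N$ is the $N$th largest singular value.

**Assumption 1 (NDS Stability).** $A$ is symmetric and nonnegative, and $\|A\|<1$.

**Assumption 2 (Weights).** Every row of $A$ sums to $\rho$, and every nonzero entry is at least $a$.

**Assumption 3 (Noise Normalization).** $\Sigma_x$ has unit diagonal, and $\sigma^2_{\sf gap}\triangleq 1-\max_{i\ne j}[\Sigma_x]_{ij}\ge 1/2$.

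This is the setting of Santos et al. (2024a,b), with the bound $1/2$ added to make sample sizes uniform. The *heterogeneity* of the noise is

$$\eta(\Sigma_x)\triangleq\frac{\max_{i\neq j}[\Sigma_x]_{ij}-\min_{i\neq j}[\Sigma_x]_{ij}}{\sigma^2_{\sf gap}}.$$

Let $\mathcal M(\rho,a,\eta)$ be the class of systems that obey Assumptions 1–3 and have $\eta(\Sigma_x)\le\eta$.

The lag covariances are $R_k=A^kR_0$, with $R_0=\sum_{i\ge0}A^i\Sigma_xA^i$. Their observed blocks $\Gamma_k\triangleq[R_k]_S$ determine the law of the observed process. We write $\widehat\Gamma_k=\frac1n\sum_{\ell=0}^{n-1}[\mathbf y(\ell+k)]_S[\mathbf y(\ell)]_S^\top$.

**Definition 1 (Identifiability).** A *competitor* of a system on $N$ nodes is any system on at most $N$ nodes, including $S$, that obeys Assumption 1. Its noise covariance is arbitrary. A system is *identifiable* if every competitor with the same observed law has the same observed graph.

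**Definition 2 (Structural Consistency).** An algorithm that outputs a matrix indexed by $S$ is *structurally consistent* on a family of systems if, for each member, with probability at least $2/3$, some threshold on the off-diagonal entries yields the observed graph.

This is a finite-sample form of the notion used by Machado et al. (2023) and Santos et al. (2024a). The algorithm need not find the threshold.

**Definition 3 (Hard Family).** A family is *hard* if: $i)$ its members are identifiable; $ii)$ some estimator recovers their observed graphs from $\mathrm{poly}(N)$ samples with probability at least $2/3$; and $iii)$ no $\mathrm{poly}(N)$-time algorithm is structurally consistent on it.

Algorithms may be randomized, and they read the samples to finite precision. The parameters $\rho$ and $a$ are fixed rationals with

$$0<\rho<1,\qquad 0<a\le\rho(1-\rho^2)/20.\tag{2}$$

Unless stated otherwise, constants in $O(\cdot)$ depend only on $\rho$ and $a$.

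## Structural Consistency: The Easy Regime

We first record a standard concentration bound.

**Lemma 1 (Concentration).** *Let $f,g$ be centered, jointly stationary Gaussian scalar processes. Suppose the absolute autocovariances of each sum to at most $M$ over all lags in $\mathbb Z$. For $0<t\le1$, the average $\frac1n\sum_{\ell<n}f(\ell+k)g(\ell)$ is within $tM$ of its mean with probability at least $1-4e^{-c_0nt^2}$, where $c_0>0$ is absolute.*

*Proof.* The average equals $(\|w_+\|^2-\|w_-\|^2)/4n$, where $w_\pm=(f(\ell+k)\pm g(\ell))_{\ell<n}$. Each $w_\pm$ is Gaussian with covariance of norm at most $4M$. Hence $\|w_\pm\|^2$ is a sum of $n$ independent $\chi^2_1$ variables with weights at most $4M$, and Bernstein's inequality applies. $\square$

The next statement is essentially Theorem 2 of Santos et al. (2024a), whose hypothesis is $\eta\le\eta_-/2$. Their argument gives separation up to $\eta_-$. We repeat it because this constant matters below.

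**Proposition 1 (Easy Regime).** *If*

$$\eta<\eta_-\triangleq\frac a\rho\cdot\frac{1-\rho^2}{1+\rho^2},$$

*then $\widehat\Gamma_1-\widehat\Gamma_3$ is structurally consistent on $\mathcal M(\rho,a,\eta)$ with $O(\log N)$ samples. The constant also depends on $\eta$.*

*Proof.* Write $\Sigma_x=\sigma^2_{\sf gap}I+\beta\mathbf 1\mathbf 1^\top+E$, where $\beta$ is the midpoint of the range of the off-diagonal entries. Every entry of $E$, including the diagonal, has modulus at most $\eta\sigma^2_{\sf gap}/2$. Then

$$R_1-R_3=\sigma^2_{\sf gap}A+\beta\rho\mathbf 1\mathbf 1^\top+(A-A^3)\sum_{i\ge0}A^iEA^i .$$

The rows of $A^j$ are nonnegative and sum to $\rho^j$. So the entries of the last term have modulus at most $\frac{\rho(1+\rho^2)}{1-\rho^2}\eta\sigma^2_{\sf gap}/2$. Connected pairs therefore exceed disconnected pairs by at least $\sigma^2_{\sf gap}\,a\,(1-\eta/\eta_-)$. Since $|[R_k]_{ii}|\le\rho^k/(1-\rho^2)$, Lemma 1 and a union bound over pairs finish the proof. $\square$

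## Invisible Symmetries under Colored Noise

Set $b\triangleq\rho-7a$ and $\kappa\triangleq a/b$. By (2),

$$\rho/b\le2,\qquad \kappa\le(1-\rho^2)/13.\tag{3}$$

Let $U$ be a finite set partitioned into *cells* of at most four nodes. Let $K$ be the matrix whose columns are the indicator vectors of the cells. Let $G$ be a symmetric matrix on $U$ with nonnegative integer entries and row sums $6$. A symmetric permutation matrix $\Pi$ is *admissible* if

$$\Pi K=K,\qquad \Pi G=G\Pi,\qquad \Pi\le G.$$

The network has three layers: one *hub* for each cell, the set $U$, and a copy of $U$. The first two layers are observed and the third is latent. With $\Lambda=\mathrm{diag}(\rho-2a|c|)$, indexed by the cells $c$, define

$$A_\Pi=\begin{pmatrix}\Lambda&2aK^\top&0\\2aK&a(G-\Pi)&b\Pi\\0&b\Pi&a(G+\Pi)\end{pmatrix},\qquad
\Sigma_\kappa=\begin{pmatrix}I&0&0\\0&I&\kappa I\\0&\kappa I&I\end{pmatrix}.\tag{4}$$

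The matrix $A_\Pi$ is symmetric and nonnegative. Its rows sum to $\rho$, its nonzero entries are at least $a$, and each node has at most seven neighbors. The noise has heterogeneity

$$\eta_+\triangleq\frac{\kappa}{1-\kappa}=\frac a{\rho-8a}.$$

Thus the system belongs to $\mathcal M(\rho,a,\eta_+)$.

**Theorem 1 (Invisibility).** *The observed law of $(A_\Pi,\Sigma_\kappa)$ is the same for all admissible $\Pi$. It is the law of the first two blocks of (1) with interaction matrix and noise covariance*

$$\widetilde A=\begin{pmatrix}\Lambda&2aK^\top&0\\2aK&aG&bI\\-2a\kappa K&(b+a\kappa)I&aG\end{pmatrix},\qquad \widetilde\Sigma=\mathrm{diag}\big(I,\,I,\,(1-\kappa^2)I\big).$$

*Proof.* The invertible matrix

$$T=\begin{pmatrix}I&0&0\\0&I&0\\0&-\kappa\Pi&\Pi\end{pmatrix}\tag{5}$$

leaves the observed coordinates unchanged. Since $\kappa b=a$, the first two block rows of $TA_\Pi$ and $\widetilde AT$ agree. Since also $\Pi^2=I$, $\Pi K=K$ and $\Pi G=G\Pi$, both third block rows equal

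$$\big(-2a\kappa K,\ \ (b+a\kappa)I-a\kappa G\Pi,\ \ aG\Pi\big).$$

Finally, $T\Sigma_\kappa T^\top=\widetilde\Sigma$. Hence $T\mathbf y(n)$ is the stationary solution of (1) for $(\widetilde A,\widetilde\Sigma)$. $\square$

**Example: one cell.** Take $|U|=2$ and $G=\begin{pmatrix}5&1\\1&5\end{pmatrix}$. Both the identity and the swap are admissible. The two nodes of $U$ are linked in the first case and not in the second, and the observed laws coincide.

We now connect many such cells so that their choices constrain one another.

**Encoding a formula.** A *formula* $\varphi$ is a list of $m$ clauses. Each clause is an ordered triple of variables, with repetitions allowed, and every variable occurs in some clause. A *solution* $\theta$ assigns $+1$ (true) or $-1$ (false) to each variable so that exactly one position of each clause is true. Put

$$\chi=(1,-1)^\top,\quad g_1=(1,1,-1,-1)^\top,\quad g_2=(1,-1,1,-1)^\top,\quad g_3=(1,-1,-1,1)^\top .$$

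The vectors $\mathbf 1,g_1,g_2,g_3$ are an orthogonal basis of $\mathbb R^4$.

Each clause receives a *clause cell* of four nodes. A variable with $r$ occurrences receives a cycle of $5r$ *bit cells* of two nodes each. Every fifth cell of this cycle is *attached* to a clause cell, one for each occurrence. The resulting *cell graph* has the following properties.

**Property 1. [Girth]** It has no cycle of length less than five. Indeed, a cycle either is a variable cycle or travels along one between two distinct attached cells.

**Property 2. [Degrees]** Every edge has a bit cell as an endpoint. Every cell has two or three neighbors. Every bit cell is within two steps, along its cycle, of an attached cell.

For a bit cell $d$ and a neighbor $c$, set $g_{cd}=\chi$ if $c$ is a bit cell. Set $g_{cd}=g_k$ if $d$ is attached to position $k$ of the clause $c$. Define

$$G_{cd}=G_{dc}^\top=\tfrac12\big(\mathbf 1\mathbf 1^\top+g_{cd}\chi^\top\big),\tag{6}$$

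which is a $0/1$ matrix. Blocks between distinct nonadjacent cells are zero. On a clause cell, $G_{cc}=\mathbf 1\mathbf 1^\top-I$. On a bit cell, the off-diagonal entries are $1$, and the diagonal entries are $1$ if the cell is attached and $3$ otherwise. All rows of $G$ sum to $6$. There are $m$ clause cells and $15m$ bit cells, so $|S|=50m$ and $N=84m$.

For any assignment $\theta$ of signs, let $\Pi(\theta)$ be block diagonal with blocks

$$\tfrac12\big(\mathbf 1\mathbf 1^\top+\theta_v\chi\chi^\top\big)\qquad\text{and}\qquad\tfrac14\Big(\mathbf 1\mathbf 1^\top+\sum_{k=1}^3\theta_{v_k}g_kg_k^\top\Big)\tag{7}$$

on a bit cell of the variable $v$ and on the cell of the clause $(v_1,v_2,v_3)$, respectively. Then $\Pi(\theta)^2=I$ and $\Pi(\theta)K=K$.

The matrix $\Pi(\theta)$ also commutes with $G$. The diagonal blocks of $G$ are combinations of $I$ and $\mathbf 1\mathbf 1^\top$. For the block (6), both products equal $\frac12(\mathbf 1\mathbf 1^\top+\theta_vg_{cd}\chi^\top)$, where $v$ is the variable of $d$.

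Suppose $\theta$ is a solution. Each bit block is the identity or the swap. A clause block with true position $k$ equals $\frac12(\mathbf 1\mathbf 1^\top+g_kg_k^\top)-I$, a perfect matching. So $\Pi(\theta)$ is admissible, and we write $A_\theta=A_{\Pi(\theta)}$. By (4), *the two observed nodes of a bit cell are linked exactly when its variable is true.*

## Identifiability under Arbitrary Noise Structure

By Theorem 1, all solutions give the same observed law. We now prove that no other network gives it, and that this conclusion is stable uniformly in $N$.

**Theorem 2 (Rigidity).** *There are $\varepsilon_0,L>0$, depending only on $\rho$ and $a$, with the following property. Let $\varphi$ have a solution, and let $\Gamma_k$ be the observed lag covariances of its systems. Suppose a competitor $(A',\Sigma')$ satisfies*

$$\max_{0\le k\le3}\|\Gamma'_k-\Gamma_k\|\le\varepsilon\le\varepsilon_0 .$$

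*Then $\varphi$ has a solution $\theta$ with*

$$\max_{i,j\in S}\big|A'_{ij}-[A_\theta]_{ij}\big|\le L\sqrt\varepsilon .$$

*If $\varepsilon=0$, then $A'=A_\theta$ after relabeling the latent nodes.*

*Proof.* We take $\varepsilon_0$ small enough at each step.

**Step 1: the data see the whole state.** Let $A$ be the matrix (4) of any solution, and let $C$ select the observed coordinates. Set

$$W=\big[\,R_0C^\top,\ \ b^{-1}AR_0C^\top\big].$$

Since $\|\Sigma_\kappa-I\|=\kappa$ and $\|I-A^2\|\le1$, we have $(I-A^2)R_0=I+E$ with $\|E\|\le\kappa/(1-\rho^2)\le1/13$. Therefore

$$(I-A^2)W=\big[C^\top,\ b^{-1}AC^\top\big]+\big[EC^\top,\ b^{-1}AEC^\top\big].$$

By (3), the second term has norm at most $\sqrt5/13$.

For the first term, split $z\in\mathbb R^N$ into its observed part $Cz$ and latent part $z'$. Then $b^{-1}CAz=b^{-1}A_SCz+(0,\Pi z')$. It follows that $\|z\|\le3\|Cz\|+\|b^{-1}CAz\|$, so the first term has $\sigma_N\ge1/\sqrt{10}$. Hence

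$$\sigma_N(W)\ge \frac1{\sqrt{10}}-\frac{\sqrt5}{13}>\frac18 .$$

The matrix $T$ in (5) has $\|T^{-1}\|\le2$, so $\sigma_N(TW)\ge1/16$.

Define $W'$ for the competitor in the same way as $W$. Let $C_H$ and $C_U$ select its hub and $U$ coordinates, and put

$$T'=\begin{pmatrix}C_H\\C_U\\b^{-1}\big(C_UA'-2aKC_H-aGC_U\big)\end{pmatrix}.$$

When $A'=A$, this formula gives $T$. In general $\|T'\|=O(1)$, because $\|A'\|<1$, $\|K\|\le2$ and $\|G\|\le6$.

We have $CA'^{\,j}W'=[\Gamma'_j,\ b^{-1}\Gamma'_{j+1}]$. Thus $T'W'$ and $(T'A'-\widetilde AT')W'$ are fixed linear functions of $\Gamma'_0,\dots,\Gamma'_3$, with coefficients of norm $O(1)$. For the true system they equal $TW$ and $0$. Consequently,

$$\sigma_N(T'W')\ge1/32,\qquad\|(T'A'-\widetilde AT')W'\|=O(\varepsilon).$$

The first bound forces the competitor to have exactly $N$ nodes. It also shows that $W'$ has a right inverse of norm $O(1)$. The second bound then gives

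$$\|T'A'-\widetilde AT'\|=O(\varepsilon).\tag{8}$$

**Step 2: consequences of symmetry and sign.** By the first block row of (8) and the symmetry of $A'$,

$$A'=\begin{pmatrix}\Lambda&2aK^\top&0\\2aK&a(G-Z)&B\\0&B^\top&Y\end{pmatrix}+O(\varepsilon).$$

Here $Z$, $B$ and $Y$ are defined so that the four lower right blocks are exact. The matrix $Z$ is symmetric, and all three have norm $O(1)$. Multiplied by $b$, the third block row of (8) reads

$$\big(-2a^2ZK,\ \ BB^\top-a^2Z(G-Z),\ \ BY-aZB\big)=\big(-2a^2K,\ \ (a^2+b^2)I-a^2GZ,\ \ aGB\big)+O(\varepsilon).$$

Split the middle equation into its symmetric and antisymmetric parts. In spectral norm, we obtain

$$ZK=K+O(\varepsilon),\qquad ZG-GZ=O(\varepsilon),\tag{9}$$

$$BB^\top=b^2I+a^2(I-Z^2)+O(\varepsilon),\tag{10}$$

$$BY=a(G+Z)B+O(\varepsilon).\tag{11}$$

Since $A'\ge0$, we have $G-Z\ge0$ and $BB^\top\ge0$. With (10), this gives

$$Z\le G,\qquad [Z^2]_{ij}\le O(\varepsilon)\quad(i\ne j).\tag{12}$$

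**Step 3: $Z$ is nearly block diagonal.** Call a symmetric matrix *$t$-small* if each row has Euclidean norm $O(t)$. By Cauchy–Schwarz, its product with a matrix of norm $O(1)$, in either order, has entries $O(t)$. The truncations of $Z$ used below have norm $O(1)$, since they have $O(1)$ bounded entries in each row and column.

Let $c,c'$ be distinct nonadjacent cells. By (12), $Z_{cc'}\le0$. So for $i\in c$,

$$\sum_{j\in c'}Z_{ij}^2\le\Big(\sum_{j\in c'}Z_{ij}\Big)^2=[ZK-K]_{ic'}^2 .$$

Summing over $c'$ and using (9), the part of $Z$ on such blocks is $\varepsilon$-small.

Next, (9) gives $Z^2K=K+O(\varepsilon)$. The entries of row $i$ of $Z^2$ over a cell not containing $i$ therefore sum to $O(\varepsilon)$. There are at most four of them, and each is bounded above by (12). Hence all entries of $Z^2$ between distinct cells are $O(\varepsilon)$ in modulus.

Now let $d$ be a bit cell with distinct neighbors $c,c'$. By (9), the rows of $Z_{cd}$ and $Z_{c'd}$ sum to $O(\varepsilon)$. So there are bounded vectors $p,p'$ with

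$$Z_{cd}=p\chi^\top+O(\varepsilon),\qquad Z_{c'd}=p'\chi^\top+O(\varepsilon).$$

By Property 1, the cells $c$ and $c'$ are nonadjacent and $d$ is their only common neighbor. Using (6), the $(c,c')$ blocks of $Z^2$ and of $ZG-GZ$ give

$$2pp'^\top=O(\varepsilon),\qquad p\,g_{c'd}^\top-g_{cd}\,p'^\top=O(\varepsilon).$$

The second relation says that $p_i=\pm p'_j+O(\varepsilon)$. Multiplying by $p_i$ and using the first, we get $p_i^2=O(\varepsilon)$.

By Property 2, this covers every edge of the cell graph. Thus, with $\delta=\sqrt\varepsilon$, the part of $Z$ outside its diagonal blocks is $\delta$-small.

**Step 4: the blocks define an assignment.** On a bit cell $d$, the block $Z_{dd}$ is symmetric with row sums $1+O(\varepsilon)$. So for some bounded real $t_d$,

$$Z_{dd}=\tfrac12\big(\mathbf 1\mathbf 1^\top+t_d\chi\chi^\top\big)+O(\varepsilon).$$

The off-diagonal entries of $Z$ and $Z^2$ in this cell are $(1-t_d)/2$ and $(1-t_d^2)/2$, up to $O(\delta)$. By (12),

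$$t_d\ge-1-O(\delta),\qquad t_d^2\ge1-O(\delta).\tag{13}$$

For a neighbor $c$ of $d$, Step 3 and (9) give $Z_{cc}G_{cd}=G_{cd}Z_{dd}+O(\delta)$. Applying both sides to $\chi$ yields

$$Z_{cc}\,g_{cd}=t_d\,g_{cd}+O(\delta).$$

If $c$ is a bit cell, then $t_c=t_d+O(\delta)$. If $c$ is a clause cell with attached cells $d_1,d_2,d_3$, then, using also $Z_{cc}\mathbf 1=\mathbf 1+O(\varepsilon)$,

$$Z_{cc}=\tfrac14\Big(\mathbf 1\mathbf 1^\top+\sum_kt_{d_k}g_kg_k^\top\Big)+O(\delta).$$

The diagonal of $G_{cc}$ is zero, so $Z\le G$ implies

$$t_{d_1}+t_{d_2}+t_{d_3}\le-1+O(\delta).\tag{14}$$

Together with (13), this gives $t_{d_k}\le1+O(\delta)$. By Property 2, the same bound holds on every bit cell.

By (13), each $t_d$ is therefore within $O(\delta)$ of $\pm1$. Adjacent bit cells have the same sign. The signs define an assignment $\theta$, and $Z-\Pi(\theta)$ is $\delta$-small. By (14), each clause has at most one true position.

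**Step 5: the assignment is a solution.** Since $\Pi(\theta)^2=I$, equation (10) shows that $BB^\top-b^2I$ has entries $O(\delta)$. Let $i$ be a node in the cell of a clause $(v_1,v_2,v_3)$. Multiply (11) on the right by $B^\top$, and note that row $i$ of $G+\Pi(\theta)$ has $O(1)$ nonzero entries. Since $B$ and $Y$ are nonnegative,

$$0\le[BYB^\top]_{ii}=ab^2\,[G+\Pi(\theta)]_{ii}+O(\delta)=\frac{ab^2}4\big(1+\theta_{v_1}+\theta_{v_2}+\theta_{v_3}\big)+O(\delta).$$

This excludes a clause with three false positions. So $\theta$ is a solution, and the entrywise bound follows from Steps 2 and 4.

If $\varepsilon=0$, then $Z=\Pi(\theta)$ and $BB^\top=b^2I$. A nonnegative orthogonal matrix is a permutation matrix, so we may relabel the latent nodes to get $B=b\Pi(\theta)$. Then (11) gives $Y=a(G+\Pi(\theta))$. $\square$

## Hardness of Structure Identification

We use the following published results.

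**Fact 1** (Valiant and Vazirani 1986). Suppose a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying input of every Boolean circuit that has exactly one. Then $\mathsf{NP}=\mathsf{RP}$.

**Fact 2** (Calabro et al. 2008). Suppose that, for every $\gamma>0$, satisfiability of 3-CNFs with $r$ variables and at most one solution can be decided in randomized time $O(2^{\gamma r})$. Then the same holds for all 3-CNFs. The *randomized exponential time hypothesis* (rETH) states that this conclusion is false.

**Fact 3** (Impagliazzo, Paturi, and Zane 2001). For every $\gamma>0$, a 3-CNF with $r$ variables can be written, in time $2^{\gamma r}\mathrm{poly}(r)$, as a disjunction of at most $2^{\gamma r}$ 3-CNFs on the same variables, each with $O_\gamma(r)$ clauses.

We also need a standard reduction, in a form that preserves the number of solutions.

**Lemma 2 (Circuits).** *A Boolean circuit can be converted in polynomial time into a formula of linear size whose solutions are in bijection with the satisfying inputs, by restriction to the input variables.*

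*Proof.* Write truth values as $0$ and $1$, and use AND and NOT gates. The clause $(f,f,t)$ forces $f=0$ and $t=1$. For each wire $p$, the clause $(p,\bar p,f)$ defines its negation.

For a gate $w=p\wedge q$, take new variables $e_1,e_2,e_3$ and the clauses $(w,e_1,\bar p)$, $(w,e_2,\bar q)$ and $(p,e_2,e_3)$. If $p=1$, they force $(w,e_1,e_2,e_3)=(q,1-q,0,0)$. If $p=0$, they force $(0,0,q,1-q)$. Finally, the clause $(o,f,f)$ forces the output $o$ to be $1$. $\square$

Let $\mathcal H\subset\mathcal M(\rho,a,\eta_+)$ be the family of systems $(A_\theta,\Sigma_\kappa)$ built from formulas with exactly one solution.

**Theorem 3 (Hard Phase).** *Assume (2).*

*$i)$ Every system in $\mathcal H$ is identifiable. An estimator that knows only $N$, $\rho$ and $a$ recovers its observed graph from $O(N)$ samples with probability at least $1-e^{-N}$.*

*$ii)$ Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm is structurally consistent on $\mathcal H$. Nor does any output, for every member and with probability at least $2/3$, a graph that is wrong on at most $N/40$ pairs.*

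*$iii)$ Under rETH, neither task can be done in time $2^{o(N)}$.*

*Parts $ii)$ and $iii)$ hold even if the algorithm is given $\Sigma_x$ and the exact $\Gamma_k$ for all lags up to its running time.*

*Proof.* $i)$ Identifiability is the case $\varepsilon=0$ of Theorem 2. Fix $0<\varepsilon\le\varepsilon_0$ with $L\sqrt\varepsilon<a/2$. The estimator selects any competitor with $\max_{k\le3}\|\Gamma'_k-\widehat\Gamma_k\|\le\varepsilon/2$ and thresholds $A'_S$ at $a/2$.

Suppose $\max_{k\le3}\|\widehat\Gamma_k-\Gamma_k\|\le\varepsilon/2$. Then the true system is a valid choice, and by Theorem 2 every valid choice gives the correct graph.

To bound the probability of this event, note that $\|R_k\|\le2\rho^k/(1-\rho^2)$. So Lemma 1 applies to the projections of the observed process on any two unit vectors, with $M=2/(1-\rho)^2$. The spectral norm is at most twice the maximum of the bilinear form over a $1/4$-net of the sphere, which can be chosen with at most $9^N$ points. The failure probability is thus at most $16\cdot81^Ne^{-c_1n}$, where $c_1=c_1(\rho,a)>0$. Hence $n=O(N)$ suffices.

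$ii)$ Let $\varphi$ have exactly one solution. The matrices $\widetilde A$, $\widetilde\Sigma$ and $\Sigma_\kappa$ are rational and are computed from $\varphi$ without knowing the solution. Solving the Lyapunov equation for $(\widetilde A,\widetilde\Sigma)$ gives the stationary covariance. By Theorem 1, we can then compute the exact $\Gamma_k$ and simulate the observed process. Simulation to the precision read by the algorithm has polynomial overhead and exponentially small error in total variation.

Given a structurally consistent algorithm, run it on these data and try each of the $O(N^2)$ distinct thresholds. For each one, read an assignment from the bit cells and test it against $\varphi$. A constant number of repetitions finds the solution with probability at least $2/3$.

Given instead an approximate algorithm, fix a variable $p$ of $\varphi$. With new variables $f,t,\bar p$, append the clause $(f,f,t)$ and $m+1$ copies of $(p,\bar p,f)$. The solution remains unique, and the new system has $N=168(m+1)$. At least $10(m+1)$ bit cells belong to $p$ or $\bar p$, and each reveals the value of $p$. Since $N/40<5(m+1)$, a majority vote over these cells is correct whenever the algorithm succeeds. Repeating $O(\log m)$ times for each variable gives the solution.

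In both cases, Lemma 2 and Fact 1 imply $\mathsf{NP}=\mathsf{RP}$.

$iii)$ Apply Fact 3 to a 3-CNF with $r$ variables and at most one solution. Each piece has at most one solution and, by Lemma 2, gives a system with $N=O_\gamma(r)$. Run the procedure of $ii)$ on each piece, abandoning the run if it fails or exceeds its time bound, and verify any answer. The total time is $2^{\gamma r+o(r)}$. Since $\gamma$ is arbitrary, Fact 2 contradicts rETH. $\square$

**Corollary 1 (Onset of the Hard Phase).** *Let $\eta_{\sf hard}$ be the infimum of the $\eta$ for which $\mathcal M(\rho,a,\eta)$ contains a hard family. Under (2), and unless $\mathsf{NP}=\mathsf{RP}$,*

$$\frac a\rho\cdot\frac{1-\rho^2}{1+\rho^2}\ \le\ \eta_{\sf hard}\ \le\ \frac a{\rho-8a}.$$

*In particular, $\eta_{\sf hard}=(1+o(1))\,a/\rho$ as $\rho\to0$ and $a/\rho\to0$.*

*Proof.* Combine Proposition 1 and Theorem 3. $\square$

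For example, the two bounds differ by less than $13\%$ at $\rho=0.2$ and $a=0.001$.

**Features separability.** Machado et al. (2023) and Santos et al. (2024a) assign a feature vector to each pair of nodes and train a classifier on these vectors. Their features are entries of lag covariances and, in the later work, of their inverses. Theorem 3 limits every method of this kind.

**Corollary 2 (Features).** *Consider any pairwise features computable in polynomial time from the observed series.*

*$i)$ Suppose they have fixed dimension and, for each system in $\mathcal H$, some hyperplane separates connected from disconnected pairs with probability at least $2/3$. Then $\mathsf{NP}=\mathsf{RP}$.*

*$ii)$ Suppose that, for each $N$, one polynomial-size circuit, however it was trained, classifies all pairs correctly from their features with probability at least $2/3$, for each $N$-node system in $\mathcal H$. Then $\mathsf{NP}\subseteq\mathsf P/\mathrm{poly}$.*

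*Proof.* In fixed dimension, the partitions of $O(N^2)$ points by hyperplanes can be listed in polynomial time. Test each against $\varphi$, as in Theorem 3. For $ii)$, use the circuit as advice in the same reduction. Randomized polynomial time with polynomial advice is contained in $\mathsf P/\mathrm{poly}$. $\square$

The construction also shows that sufficient conditions such as Proposition 1 cannot be completed to a tractable necessary and sufficient one, unless $\mathsf P=\mathsf{NP}$.

**Corollary 3 (Testing Identifiability).** *Deciding whether a given rational system in $\mathcal M(\rho,a,\eta_+)$ is identifiable is $\mathsf{coNP}$-hard.*

*Proof.* We plant a known solution, as do Dörfler et al. (2024). Given a circuit $\psi(z)$, form the circuit that accepts $(0,\mathbf 0)$ and all $(1,z)$ with $\psi(z)=1$. Apply Lemma 2, and build the system of the known solution. Distinct solutions have distinct observed graphs. By Theorems 1 and 2, this system is identifiable exactly when $\psi$ is unsatisfiable. $\square$

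**Remark 1 (Random instances).** Suppose an injective one-way function $F$ exists. Draw $z$ uniformly, and apply the construction to the circuit that tests $F(\cdot)=F(z)$. This gives an efficiently samplable distribution on $\mathcal H$. The observed process can be simulated from $F(z)$ alone, while the observed graph reveals $z$. Hence every polynomial-time algorithm recovers the graph with only negligible probability.

## Concluding Remarks

Latent nodes and colored noise together create a computational obstruction to structure identification. It appears in bounded-degree networks, with a known and well-conditioned noise covariance, at a heterogeneity close to the range where a difference of two lag covariances succeeds. The data fix the dynamics up to a change of latent coordinates. Symmetry and nonnegativity then single out one network, and finding it is as hard as solving a satisfiability problem with a unique solution.

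The results have three limits. Identifiability is proved against competitors with at most $N$ nodes. The hard systems are designed, with the noise correlation tuned to $\kappa=a/b$, so the question remains open for Erdős–Rényi networks with independently chosen noise. Finally, the bounds of Corollary 1 separate as $\rho\to1$, and we have not determined the onset of hardness in that regime.
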